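# Spatially Coupled LDPC Codes with a Peeling Exponent Linear in the Gap to Erasure Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling laws proposed for spatially coupled low-density parity-check (SC-LDPC) codes on the binary erasure channel predict an error exponent that is quadratic in the gap to the threshold. We show that the code structure can change this power. Fix the erasure probability, let $\Delta$ be a small gap to capacity, and let $M$ be the number of bits per position. We construct irregular, unpunctured SC-LDPC codes, tuned to $\Delta$, with average degree $O(\ln^2(1/\Delta))$ and overall constraint length $O(M)$, meaning that $O(M)$ checks cross any point of the chain. Under peeling decoding, an exponent of order $M\Delta$ is achieved once $M$ exceeds a constant times $\Delta^{-2}\ln(1/\Delta)$. An exponent of order $M\Delta/\ln^5(1/\Delta)$ is achieved for all $M$. The order $M\Delta$ cannot be exceeded even by maximum-likelihood decoding. Up to logarithms, peeling therefore needs only the constraint length $1/\Delta$ that Viterbi decoding needs. If every check must lie within two adjacent positions and nothing is punctured, we achieve an exponent of order $M\Delta^{3/2}/\ln^{5/2}(1/\Delta)$.

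## I. Introduction

Suitable SC-LDPC ensembles approach capacity under iterative decoding when the chain length $L$ and the number $M$ of bits per position are large [1], [2]. A designer needs to know how large $M$ must be.

For the binary erasure channel (BEC) and peeling decoding (PD) [3], Olmos and Urbanke [4] proposed a scaling law, later refined in [5]. To leading order, it predicts that a decoding wave stalls at a given position with probability

$$\exp\big(-M\Delta_\epsilon^2/(2\alpha^2)\big),\tag{1}$$

where $\Delta_\epsilon$ is the gap to the threshold and $\alpha$ depends on the ensemble. Stinner and Olmos [6] found that protograph structure improves $\alpha$. For degrees $(3,6)$, the gain is worth a factor of about $1.57$ in $M$. They proposed to compare further coupling structures in this way, which raises the question of how much structure can gain at most.

Classical convolutional codes give a benchmark. Under maximum-likelihood (ML) decoding, their exponent per unit of constraint length is linear in the gap $\Delta$ to capacity, whereas the exponent of block codes is quadratic [7], [8]. Similarly, Gaussian elimination succeeds on dense random band matrices of length $n$ and width $O(\Delta^{-1}\ln n)$, at a cost per bit that is polynomial in $1/\Delta$ [9]. By this standard, (1) is the law of a block code. Other peelable band constructions appear in [10], [11], but we know of no earlier exponent better than quadratic under PD.

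In this paper we show that PD can attain the linear law. A row of a binary matrix $H$ *crosses the cut* $i$ if it has a one in a column $\le i$ and a one in a column $>i$. The *overall constraint length* $\nu(H)$ is the largest number of rows crossing one cut. It counts the partial sums stored by the syndrome former, and the code has a trellis with at most $2^{\nu(H)}$ states [12]. The ensembles of [4], [6] have $\nu=\Theta(M)$.

The design rate of a matrix with $n$ columns is $1-(\text{number of rows})/n$. We write $P_{\rm PD}(H)$ and $P_{\rm ML}(H)$ for the probabilities that the respective decoder leaves some bit erased on the BEC with erasure probability $\epsilon$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c,C,\Delta_0>0$ with the following property. Let $0<\Delta\le\Delta_0$, $L\ge C/\Delta$ and $n=LM$. In each case below there is a binary matrix $H$ with $n$ columns, design rate at least $1-\epsilon-\Delta$, at most $Cn\ln^2(1/\Delta)$ ones, $\nu(H)\le CM$, and*

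$$P_{\rm PD}(H)\le n\,e^{-T}.$$

*(a) $T=cM\Delta$, provided that $M\ge C\Delta^{-2}\ln(1/\Delta)$.*

*(b) $T=cM\Delta/\ln^5(1/\Delta)$, for every $M$.*

*(c) $T=cM\Delta^{3/2}/\ln^{5/2}(1/\Delta)$, for every $M$, with every row confined to two adjacent positions.*

The matching converse is an elementary form of Viterbi's lower bound [7].

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c,C,\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$, every binary matrix $H$ of design rate at least $1-\epsilon-\Delta$ satisfies $P_{\rm ML}(H)\ge c\,e^{-C\nu(H)\Delta}$.*

Our ensembles are of multi-edge type and depend on $\epsilon$ and $\Delta$. They are not lifts of one fixed protograph. In (a) and (b), a small fraction of the checks span many positions. Section V converts these codes to coupling memory one by adding $O(M)$ punctured nodes per position.

The design does not rely on a decoding wave. All positions are decoded together, and a position with too many erasures is helped by the others. Parts (b) and (c) are the harder results because they reach $M\ll\Delta^{-2}$. In that range, the fluctuation of a single position is much larger than the gap, so concentration position by position does not suffice. We instead control the fluctuations at the random point where PD stops, and then show by an energy inequality that the coupling averages them out.

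## II. Constructing the Code Ensembles

Throughout, $c$ and $C$ are positive constants that depend only on $\epsilon$ and may change from line to line. The design parameter $\delta>0$ is sufficiently small in terms of $\epsilon$. We put $\Lambda=\ln(1/\delta)$ and assume $M\ge1/\delta$.

### A. The degree distribution

The function

$$\psi(x)=-\ln(1-e^{-x})=\sum_{k\ge1}\frac{e^{-kx}}{k},\qquad x>0,$$

is decreasing, convex and its own inverse. Its derivative satisfies

$$|\psi'(x)|=\frac1{e^x-1}=e^{\psi(x)}-1.$$

We use $\psi$ on the variable side and a slight modification of it on the check side. Self-matched distributions, based on a different function, were used in [13]. Let

$$\phi(x)=\psi(x+\delta)+6\delta|\psi'(x+\delta)|=\sum_{k\ge1}\Big(\frac1k+6\delta\Big)e^{-k\delta}e^{-kx}.$$

Then

$$\phi(x)\ge\psi(x-\delta)\qquad\text{for }x\ge3\delta.\tag{2}$$

Indeed, convexity gives $\psi(x-\delta)-\psi(x+\delta)\le2\delta|\psi'(x-\delta)|$. The ratio $\psi'(x-\delta)/\psi'(x+\delta)$ decreases in $x$ and equals $1+e^{2\delta}\le3$ at $x=3\delta$.

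Put

$$Z=\sum_{k\ge1}\frac{e^{-k\delta}}{k^2}=\int_\delta^\infty\psi\in[1,2],\qquad N=\frac{\epsilon M}{Z}.$$

Each position $s\in\{1,\dots,L\}$ holds $M$ variable nodes, and columns are ordered by position. A variable node $v$ has position $s(v)$ and an independent *weight* $b_v$ with

$$\Pr\{b_v=k\}=\frac{e^{-k\delta}}{Zk^2},\qquad k\ge1.$$

A *window* $W$ is a finite interval of integers that meets $\{1,\dots,L\}$. An ensemble assigns to each window a *profile*

$$\phi_W(x)=\sum_k a_{W,k}e^{-kx},\qquad a_{W,k}\ge0,\quad k\in\{\tfrac12,1,\tfrac32,\dots\}.$$

For each pair $(W,k)$ we create a Poisson number of check nodes with mean $Na_{W,k}/k$. Each such check is joined to each $v$ with $s(v)\in W$ by a Poisson number of edges with mean $kb_v/(N|W|)$. These choices are independent given the weights. Matrix entries are the edge multiplicities modulo $2$. We call these checks the *random checks*.

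### B. The final checks

As in [3], the last few erasures are removed by a small expander.

**Lemma 1.** *For $n'\ge1/\delta$ there is a binary matrix with $n'$ columns, at most $C\delta\Lambda n'$ rows and column weights at most $C\Lambda$, on which PD corrects every pattern of at most $12\delta n'$ erasures.*

*Proof.* Let $t=12\delta n'$, let $d\in[\Lambda+1,\Lambda+3]$ be an even integer, and take $r=\lceil4e^2dt\rceil$ rows. Each column sends $d$ edges to independent uniform rows.

Suppose that no row is hit exactly once by a given set of $i\le t$ columns. Then at least half of their $di$ edges land on a row already hit by an earlier one of these edges. This has probability at most

$$2^{di}(di/r)^{di/2}\le(i/t)^{di/2}e^{-di}.$$

There are at most $(en'/i)^i$ such sets. The union bound is therefore at most $\sum_i(e^{1-d}n'/t)^i\le\sum_{i\ge1}12^{-i}<1$. ∎

### C. Three coupling structures

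Profiles that are not mentioned are zero.

*The segmented ensemble $\mathcal A$.* Assume $L\ge\delta^{-1/2}$, and partition the chain into *segments* with lengths in $[\delta^{-1/2},4\delta^{-1/2}]$. Every single position has profile $\phi$. Every segment $W$ has profile $|W|\chi$, where

$$\chi(x)=\sqrt{\frac{\delta}{e^{x+\delta}-1}}=\sqrt\delta\sum_{j\ge0}\binom{2j}{j}4^{-j}e^{-(j+1/2)(x+\delta)}.$$

Note that $\chi\le1$ and $\int_0^\infty\chi\le\pi\sqrt\delta$. We add the checks of Lemma 1 on each segment. Local and global checks are also combined, for another purpose, in [14].

In the other two ensembles, every window has profile $\kappa_{|W|}\phi$, where $\kappa$ is a probability distribution on widths. We add the checks of Lemma 1 on each position.

*The multiscale ensemble $\mathcal B$.* Choose $J$ with $2^J\in[1/\delta,2/\delta)$. Set $\kappa_w=1/(Jw)$ for $w=4,8,\dots,2^{J+1}$, and give the remaining mass to $w=1$.

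*The memory-one ensemble $\mathcal C$.* Set $\kappa_2=1$.

Both $\mathcal B$ and $\mathcal C$ satisfy $\sum_w w\kappa_w\le2$.

### D. Rate, density and constraint length

**Lemma 2.** *Let $L\le e^M$. With probability at least $1/4$, the sampled matrix has $\nu(H)\le CM$, at most $C\Lambda^2n$ ones, and at most $(\epsilon+C\rho)n$ rows. Here $\rho=\sqrt\delta$ for $\mathcal A$, and $\rho=\delta\Lambda+1/L$ for $\mathcal B$ and $\mathcal C$.*

*Proof.* The number of random checks on $W$ is Poisson with mean $N\int_0^\infty\phi_W$, and

$$N\int_0^\infty\phi=N\big(Z+6\delta\psi(\delta)\big)\le(\epsilon+C\delta\Lambda)M.$$

There are $L+w-1$ windows of width $w$. In each ensemble, the total number of random checks is thus Poisson with mean at most $(\epsilon+C\rho)n$. A Poisson variable is at most its mean plus one with probability at least $1/2$. The final checks add at most $C\delta\Lambda n$ rows.

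The number of random checks whose window contains a given position is Poisson with mean at most $CM$. It exceeds a suitable larger multiple of $M$ with probability at most $e^{-4M}$. The union bound over positions is at most $1/8$. At most $CM$ final checks cross any cut.

The expected number of edges from a variable node to random checks is at most $\mathbb E[b_v](\phi(0)+1)\le C\Lambda^2$. Markov's inequality gives the density bound except with probability $1/8$. ∎

## III. Graph Evolution

### A. An exact description of PD

For a set $U$ of variable nodes, define

$$x_s(U)=\frac1N\sum_{v\in U,\ s(v)=s}b_v,\qquad Q_s(x)=\sum_{W\ni s}\frac{\phi_W(\bar x_W)}{|W|}.$$

Here $x_s=0$ outside the chain, and $\bar x_W$ is the mean of $x$ over $W$. Each $Q_s$ is nonincreasing in $x$.

Give each variable node a *threshold* $\tau_v$. If $v$ is received, set $\tau_v=0$. If $v$ is erased, let $\tau_v-\delta$ be an independent exponential variable of rate $b_v$. Let $U_0$ be the erased set, and let

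$$U_{i+1}=\{v:\tau_v>\delta+Q_{s(v)}(x(U_i))\}.$$

These sets decrease to a limit $U_\infty$. The next lemma adapts the exploration of Poisson hypergraphs [15] and Sellke's threshold construction [16].

**Lemma 3.** *PD on the random checks recovers all variable nodes outside a set that has the same law as $U_\infty$.*

*Proof.* Condition on the weights and the erasures. Classify checks by their vectors of edge multiplicities. The class sizes are independent Poisson variables.

For $v\in U$, let $A(v,U)$ be the set of vectors with entry $1$ at $v$ and $0$ on the rest of $U$. The mean number of checks in $A(v,U)$ is

$$\sum_{W\ni s(v)}\sum_k\frac{Na_{W,k}}k\cdot\frac{kb_v}{N|W|}\,e^{-k\bar x_W(U)}=b_vQ_{s(v)}(x(U)).$$

Set $V_0=U_0$. Obtain $V_{i+1}$ by deleting every $v\in V_i$ for which $A(v,V_i)$ contains a check. PD recovers all deleted nodes.

For $v\in V_i$, round $i$ newly inspects $A(v,V_i)\setminus A(v,V_{i-1})$. Vectors in this set have entry $1$ at $v$. Vectors inspected for any other node, in this round or earlier, have entry $0$ at $v$. So no vector is inspected twice. Given the past, the nodes of $V_i$ therefore survive independently with probabilities

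$$\exp\big(-b_v[Q_{s(v)}(x(V_i))-Q_{s(v)}(x(V_{i-1}))]\big),$$

where the terms with index $-1$ are omitted. By lack of memory, $(U_i)$ has the same transition law. ∎

For $p\ge\delta$, put

$$X_s(p)=\frac1N\sum_{s(v)=s}b_v\mathbf 1\{\tau_v>p\}.$$

These functions are nonincreasing, and they are independent across positions. We call $p$ a *clock*. The final state $x^*=x(U_\infty)$ satisfies

$$x_s^*=X_s(p_s^*),\qquad p_s^*=\delta+Q_s(x^*).\tag{3}$$

### B. Mean evolution

For $p\ge\delta$,

$$M\Pr\{b_v=k,\ \tau_v>p\}=Ne^{-kp}/k^2.\tag{4}$$

Hence $\mathbb E X_s(p)=\psi(p)$. For $0\le u\le p$, it also follows that

$$\ln\mathbb E\,e^{uNX_s(p)}\le N\sum_k\frac{e^{-kp}(e^{ku}-1)}{k^2}=N\int_{p-u}^p\psi.\tag{5}$$

At an isolated position, one round of the mean evolution maps $x$ to $\psi(\delta+\phi(x))$. The next lemma bounds its progress from below.

**Lemma 4.** *If $p=\delta+\phi(x)\le\psi(2\delta)$, then $\psi(p)\le x-\frac\delta2(1+|\psi'(p)|)$.*

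*Proof.* By (2), $\phi(3\delta)\ge\psi(2\delta)$, so $x\ge3\delta$. Thus $p\ge\delta+\psi(x-\delta)$, which is equivalent to $e^{-x}\le e^{-\delta}-e^{-p}$. Since $e^{-\delta}\le1-\delta/2$,

$$e^{-x}\le e^{-\psi(p)}\Big(1-\frac\delta2e^{\psi(p)}\Big).$$

Take logarithms and use $e^{\psi(p)}=1+|\psi'(p)|$. ∎

## IV. Finite-Length Scaling Behavior

### A. The segmented ensemble

When positions are large, a union bound over final states is enough.

**Proposition 1.** *If $M\ge C\Lambda/\delta$, the average PD error probability of $\mathcal A$ is at most $2Le^{-cM\sqrt\delta}$.*

*Proof.* By Lemmas 1 and 3, it suffices to show that $x^*$ has mean below $6\delta$ on every segment.

Fix a segment $W$ and a candidate vector $(x_s)_{s\in W}$ with mean $\bar x\ge6\delta$. Put $\eta=\delta+\chi(\bar x)\le2$. If $x^*=x$ on $W$, then (2) and (3) give

$$X_s(\psi(x_s)+\eta)\ge x_s\qquad\text{whenever }x_s\ge3\delta.$$

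By (5) with $u=\eta$, the event at position $s$ has probability at most $e^{-NI(x_s)}$, where

$$I(x)=\int_0^\eta\big[x-\psi(\psi(x)+u)\big]\,du=\int_0^\eta\ln\big(e^{-u}+(1-e^{-u})e^x\big)\,du.$$

The function $I$ is convex and increasing, and $I(0)=0$. Replace the entries below $3\delta$ by zero. Independence and Jensen's inequality then bound the probability of the candidate by $e^{-N|W|I(\bar x-3\delta)}$.

Let $A=e^{\bar x-3\delta}-1$. Since $\bar x\ge6\delta$, we have $e^{\bar x+\delta}-1\le3A$. Thus $\eta\ge\delta$ and $A\eta^2\ge\delta/3$. Integrating only over $u\ge\eta/2$ gives

$$I(\bar x-3\delta)\ge\frac\eta2\ln\Big(1+\frac{A\eta}4\Big)\ge\frac\eta4\min\Big\{1,\frac{A\eta}4\Big\}\ge\frac\delta{48}.$$

It remains to count candidates. The number $Nx_s^*$ is an integer no larger than $NX_s(\delta)$. By (5) with $u=p=\delta$,

$$\Pr\{NX_s(\delta)>M^2\}\le e^{M-\delta M^2}\le e^{-M}.$$

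Outside these events there are at most $(M^2+1)^{|W|}$ candidates. The assumption on $M$ gives $\ln(M^2+1)\le N\delta/96$. So the candidates of one segment have total probability at most $e^{-N|W|\delta/96}\le e^{-N\sqrt\delta/96}$. Sum over positions and segments. ∎

### B. Averaging along the chain

We now turn to $\mathcal B$ and $\mathcal C$. By convexity of $\phi$,

$$Q_s(x)\ge\phi((Kx)_s),\qquad K(s,t)=\sum_w\kappa_w\frac{(w-|s-t|)_+}{w^2}.\tag{6}$$

The kernel $K$ on $\mathbb Z$ is symmetric and stochastic. For $f\in\ell^2(\mathbb Z)$, with norm $\|f\|$, put

$$\mathcal D(f)=\frac12\sum_{s,t}K(s,t)(f_s-f_t)^2.$$

A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\in\mathbb Z$. Let $f^{(j)}$ be obtained by averaging $f$ over each dyadic interval of length $2^j$.

We also fix a top scale $\ell=2^J$ and a constant $\Gamma$:

- For $\mathcal B$, take $J$ from Section II-C and $\Gamma=16J^2$.
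- For $\mathcal C$, choose $J$ with $1\le\ell\Lambda\sqrt\delta<2$, and take $\Gamma=49\ell$.

In both cases $\ell\le2/\delta$, $\Gamma\ge1$, and $K(s,t)=0$ for $|s-t|\ge2\ell$.

**Lemma 5.** *For all $f\in\ell^2(\mathbb Z)$,*

$$\sum_{j=0}^{J-1}2^{-j/2}\|f^{(j)}-f^{(j+1)}\|\le\sqrt{\Gamma\mathcal D(f)}.$$

*Proof.* Averaging is an orthogonal projection, so

$$\|f^{(j)}-f^{(j+1)}\|^2\le\|f-f^{(j+1)}\|^2=2^{-j-2}\sum_I\sum_{s,t\in I}(f_s-f_t)^2,\tag{7}$$

where $I$ runs over the dyadic intervals of length $2^{j+1}$.

For $\mathcal B$, the width $w=2^{j+2}$ contributes at least $\kappa_w/(2w)$ to $K(s,t)$ whenever $s$ and $t$ lie in one such interval. Hence

$$\mathcal D(f)\ge\frac1{16J}\sum_{j<J}2^{-j}\|f^{(j)}-f^{(j+1)}\|^2,$$

and the Cauchy–Schwarz inequality gives the claim.

For $\mathcal C$, we have $\mathcal D(f)=\frac14\sum_s(f_{s+1}-f_s)^2$. Each $(f_s-f_t)^2$ in (7) is at most $|I|$ times the sum of squared increments inside $I$. So (7) is at most $8\cdot4^j\mathcal D(f)$. Finally, $\sqrt8\sum_{j<J}2^{j/2}\le7\sqrt\ell$. ∎

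The next lemma is deterministic. In it, $y_s$ is the lag of position $s$, $m$ is the mean progress, and $\zeta_s$ is a fluctuation that depends on the lag. A single fluctuation may be much larger than $m$.

**Lemma 6.** *Let $m,\sigma>0$ and $\lambda\ge2$ satisfy*

$$\sigma\le m\sqrt\ell/8,\qquad9\lambda\Gamma\sigma^2\le m.\tag{8}$$

*Let $\zeta_s:[0,1]\to\mathbb R$, $s\in\mathbb Z$, be continuously differentiable. Assume that for all $z\in[0,1]$ and all dyadic $I$ with $|I|\le\ell$,*

$$\Big|\sum_{s\in I}\zeta_s(z)\Big|\le\sigma\sqrt{|I|},\qquad\Big|\sum_{s\in I}\zeta_s'(z)\Big|\le\sigma\sqrt{|I|}.\tag{9}$$

*Suppose that $y\in[0,1]^{\mathbb Z}$ satisfies*

$$y_s\le\sum_tK(s,t)\big(y_t+\zeta_t(y_t)\big)-m\qquad\text{whenever }y_s>0.\tag{10}$$

*Then $e^{\lambda y_s}\le3\ell^{3/2}(1+16/m)$ for all $s$.*

*Proof.* Fix a position $s_0$. Number the dyadic intervals of length $\ell$ consecutively, with $s_0$ in interval $0$. Put $d_s=m|i|/16$ on interval $i$. Then $|d_s-d_t|\le m/8$ whenever $K(s,t)>0$. Define

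$$u=y-d,\qquad f=e^{\lambda u/2},\qquad\xi_s=\zeta_s(y_s).$$

Since $f$ decays exponentially, all sums below converge absolutely.

By (9), $|\xi_s|\le\sigma$. Together with (10), this gives for every $s$

$$u_s-(Ku)_s+\tfrac78m\le(K\xi)_s+(m+\sigma)\mathbf 1\{y_s=0\}.$$

Multiply by $f_s^2$, sum over $s$, and use the symmetry of $K$. Cauchy–Schwarz applied to $\int e^{\lambda u/2}du$ shows that

$$(f_s^2-f_t^2)(u_s-u_t)\ge\frac4\lambda(f_s-f_t)^2.$$

We obtain

$$\frac4\lambda\mathcal D(f)+\frac78m\|f\|^2\le\sum_sf_s^2(K\xi)_s+(m+\sigma)S,\tag{11}$$

where

$$S=\sum_se^{-\lambda d_s}=\ell\coth(\lambda m/32)\le\ell(1+16/m).$$

We first remove $K$ from the right side of (11). By Cauchy–Schwarz,

$$\sum_sf_s^2\big((K\xi)_s-\xi_s\big)=\sum_{s,t}K(s,t)(f_s^2-f_t^2)\xi_t\le3\sigma\|f\|\sqrt{\mathcal D(f)}.\tag{12}$$

Next, write $f_s^2\xi_s=\Psi_s(f_s)$, where

$$\Psi_s(a)=a^2\zeta_s\Big(d_s+\frac2\lambda\ln a\Big),\qquad e^{-\lambda d_s/2}\le a\le e^{\lambda(1-d_s)/2}.$$

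The shift $d_s$ is constant on each dyadic $I$ with $|I|\le\ell$. Therefore $f_s^{(j)}$ lies in the domain of $\Psi_s$ for all $j\le J$, and (9) gives

$$\Big|\sum_{s\in I}\Psi_s'(a)\Big|\le3a\sigma\sqrt{|I|}.$$

On a dyadic $I$ of length $2^j<\ell$, the functions $f^{(j)}$ and $f^{(j+1)}$ take constant values $a$ and $a'$. Hence

$$\sum_{s\in I}\big(\Psi_s(a)-\Psi_s(a')\big)\le\tfrac32\,\sigma2^{-j/2}|I|\,|a-a'|(a+a').$$

Summed over all such $I$, this is at most $3\sigma2^{-j/2}\|f^{(j)}-f^{(j+1)}\|\,\|f\|$. At the top scale, (9) gives $\sum_s\Psi_s(f_s^{(J)})\le\sigma\ell^{-1/2}\|f\|^2$. Telescoping over $j$ and applying Lemma 5 and (12), we find

$$
\begin{aligned}
\sum_sf_s^2(K\xi)_s&\le\sigma\ell^{-1/2}\|f\|^2+6\sigma\|f\|\sqrt{\Gamma\mathcal D(f)}\\
&\le\frac4\lambda\mathcal D(f)+\Big(\sigma\ell^{-1/2}+\frac94\lambda\Gamma\sigma^2\Big)\|f\|^2.
\end{aligned}
$$

By (8), the last bracket is at most $3m/8$. Substituting into (11) yields

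$$\|f\|^2\le2(1+\sigma/m)S\le3\sqrt\ell\,S.$$

Since $e^{\lambda y_{s_0}}=f_{s_0}^2\le\|f\|^2$, the claim follows. ∎

This argument is modeled on bounds for the lowest eigenvalue of a random Schrödinger operator. The power $3/2$ in Theorem 1(c) corresponds to the spectral tail for a one-dimensional white-noise potential [17].

### C. Fluctuations at the stopping point

We divide decoding into short stages by capping the clocks. For a cap $q\ge\delta$, start from $p_s=\delta$ and iterate in parallel

$$p_s\leftarrow\min\big\{q,\ \delta+\phi((KX(p))_s)\big\},\qquad1\le s\le L.\tag{13}$$

Here $X(p)$ has entries $X_t(p_t)$ inside the chain and $0$ outside. The iteration is monotone and reaches a limit $P^q$ after finitely many steps. Induction on the steps, using (3) and (6), shows that $P^q$ is nondecreasing in $q$ and that $P^q\le p^*$.

For a sufficiently small constant $c_1=c_1(\epsilon)$, set

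$$T=c_1M\delta\min\Big\{\delta\ell,\ \frac1{\Lambda^2\Gamma}\Big\}.\tag{14}$$

**Lemma 7.** *Assume $T\ge1$. Let $p_0\ge\delta$, $k_0=4\Lambda/p_0$ and $p_1=p_0+1/k_0$, and assume $p_1\le\psi(2\delta)$. Write $P=P^{p_1}$. Outside an event of probability at most $C\Lambda Le^{-T}$,*

$$\min_sP_s\ge p_0\quad\Longrightarrow\quad\min_sP_s\ge\frac{p_0+p_1}2.$$

*Proof.* **Step 1: scales.** Put $D=|\psi'(p_0)|$ and $h=\psi(p_0)-\psi(p_1)$. Since $p_0\le\psi(2\delta)\le\Lambda$, we have $(1+1/p_0)/k_0\le1/2$. The logarithmic derivative of $e^p-1$ is at most $1+1/p$. It follows that

$$\frac D2\le|\psi'|\le D\ \text{ on }[p_0,p_1],\qquad\frac D{2k_0}\le h\le\frac D{k_0}.\tag{15}$$

Also, $p_0(1+D)=p_0/(1-e^{-p_0})\ge1$. Define

$$m=\frac{\delta k_0(1+D)}{8D}=\frac{\delta\Lambda e^{p_0}}{2p_0},\qquad\beta=\frac{k_0^2T}{ND},\qquad\sigma=230\sqrt\beta,\qquad\lambda=12\Lambda.$$

On $[\delta,\Lambda]$ we have $e\le e^p/p\le2/\delta$, so $\delta\Lambda\le m\le\Lambda$. Moreover,

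$$\frac\beta m=\frac{32\Lambda T}{N\delta\,p_0(1+D)}\le\frac{64c_1}\epsilon\min\Big\{m\ell,\ \frac1{\Lambda\Gamma}\Big\}.$$

For small $c_1$, this implies both $\beta\le1$ and (8).

**Step 2: large weights.** Let $R_s$ be the contribution to $X_s(p_0)$ of the nodes with $b_v>k_0$. By (4),

$$\ln\mathbb E\,e^{p_0NR_s/2}\le N\sum_{k>k_0}\frac{e^{-kp_0/2}}{k^2}\le2N\delta^2.$$

Except with probability $Le^{2N\delta^2-N\delta/16}\le Le^{-T}$, we therefore have

$$R_s\le\delta(1+D)/8\qquad\text{for all }s.\tag{16}$$

**Step 3: small weights.** For integers $r\ge0$ and $1\le s\le L$, define

$$Y_{s,r}=\frac1N\sum_{\substack{s(v)=s\\ b_v\le k_0}}b_v\Big(\frac{b_v}{k_0}\Big)^re^{b_v(P_s-p_0)}\mathbf 1\{\tau_v>P_s\}-\sum_{k\le k_0}\Big(\frac k{k_0}\Big)^r\frac{e^{-kp_0}}k.$$

Let $Y^\circ_{s,r}$ be the same expression with $p_1$ in place of $P_s$. Set both to zero outside the chain.

The clocks $P_s$ depend on the thresholds at all positions. We remove this dependence by a stopping argument of the kind used for epidemics [18].

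Let $\mathcal F$ be generated by the weights and by the successive survivor sets $\{v:\tau_v>p_{s(v)}\}$ in (13). These data determine all the clocks. Given the weights, an atom of $\mathcal F$ confines each threshold separately to an interval. For a final survivor, that interval is $(P_{s(v)},\infty)$. Since $P_s\le p_1$, lack of memory gives

$$\mathbb E\big[e^{b_vp_1}\mathbf 1\{\tau_v>p_1\}\mid\mathcal F\big]=e^{b_vP_{s(v)}}\mathbf 1\{\tau_v>P_{s(v)}\}.$$

Hence $Y_{s,r}=\mathbb E[Y^\circ_{s,r}\mid\mathcal F]$.

By (4), $\sum_{s\in I}Y^\circ_{s,r}$ is a sum of independent variables minus its mean. These variables lie in $[0,B]$ with $B=ek_0/N$. Their second moments sum to at most $V=e^2D|I|/N$.

Bernstein's inequality [19, Sec. 2.8] bounds the logarithmic moment generating function of this sum at $\pm u$ by $u^2V/(2(1-Bu/3))$, for $0<u<3/B$. By the conditional Jensen inequality, the same bound holds for $\sum_{s\in I}Y_{s,r}$. Consequently,

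$$\Pr\Big\{\Big|\sum_{s\in I}Y_{s,r}\Big|>\sqrt{2Vt}+Bt\Big\}\le2e^{-t}.$$

Take $t=(r+1)T$, and use (15) and $\beta\le1$. At most $(J+1)L$ dyadic intervals of length at most $\ell$ meet the chain. Except with probability $C\Lambda Le^{-T}$, all of these intervals and all $r\ge0$ satisfy

$$\Big|\sum_{s\in I}Y_{s,r}\Big|\le14(r+1)\,h\sqrt{\beta|I|}.\tag{17}$$

**Step 4: averaging.** Assume (16), (17) and $\min_sP_s\ge p_0$. Set $P_s=p_1$ outside the chain. For $p\in[p_0,p_1]$, let

$$F_s(p)=\sum_{r\ge0}\frac{\big(-k_0(p-p_0)\big)^r}{r!}\,Y_{s,r}.$$

Inside the chain, summing the series shows that $F_s(P_s)$ equals the contribution of the small weights to $X_s(P_s)$, minus $\sum_{k\le k_0}e^{-kP_s}/k$. With (16), this gives

$$X_s(P_s)\le\psi(P_s)+F_s(P_s)+\delta(1+D)/8.\tag{18}$$

Outside the chain, (18) is trivial.

For $z\in[0,1]$, define $p(z)$ by $\psi(p(z))=\psi(p_1)+hz$. Put $\zeta_s(z)=F_s(p(z))/h$, and define $y_s$ by $p(y_s)=P_s$.

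We have $0\le k_0(p(z)-p_0)\le1$, and (15) gives $|k_0p'(z)|\le2$. By (17), the two sums in (9) are at most $28e\sqrt{\beta|I|}$ and $84e\sqrt{\beta|I|}$ in absolute value. So (9) holds.

If $y_s>0$, then $s$ lies in the chain and the cap in (13) is inactive at $s$. Lemma 4 and (15) give

$$\psi(P_s)\le(KX(P))_s-\delta(1+D)/4.$$

Insert (18), subtract $\psi(p_1)$, and divide by $h\le D/k_0$. This yields (10).

Lemma 6 now gives $e^{12\Lambda y_s}\le3\ell^{3/2}(1+16/m)\le\delta^{-3}$, so $y_s\le1/4$. By (15),

$$p_1-P_s\le\frac{h/4}{D/2}\le\frac1{2k_0}.\qquad∎$$

**Proposition 2.** *If $T$ in (14) is at least $1$, the average PD error probability of $\mathcal B$ or $\mathcal C$ is at most $C\Lambda^3Le^{-T}$.*

*Proof.* Apply Lemma 7 with $p_0=\delta(1+1/(8\Lambda))^i$ for $i=0,1,\dots$, as long as $p_1\le\psi(2\delta)$. There are at most $C\Lambda^2$ stages. The premise of the first stage is automatic. Since $P^q$ is nondecreasing in $q$, the conclusion of each stage implies the premise of the next.

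Let $\bar p$ be the first value of $p_0$ that is not used. Except with probability $C\Lambda^3Le^{-T}$, we have $p_s^*\ge\bar p$ for all $s$. Furthermore $\bar p>\psi(2\delta)-1/4$, so $e^{-\bar p}\le3\delta$.

By (4), the number of nodes at one position with $\tau_v>\bar p$ is binomial with mean at most $6\delta M$. It exceeds $12\delta M$ with probability at most $e^{6(e-1)\delta M-12\delta M}\le e^{-T}$. If this happens at no position, the final checks complete the decoding by Lemmas 1 and 3. ∎

### D. Proof of Theorem 1

For (a), use $\mathcal A$ with $\delta=(c\Delta)^2$. Proposition 1 gives an exponent of order $M\sqrt\delta$, that is, of order $M\Delta$.

For (b) and (c), take $\delta=c\Delta/\ln(1/\Delta)$, so that $\Lambda\le2\ln(1/\Delta)$.

- For $\mathcal B$, we have $\delta\ell\ge1$ and $\Gamma\le C\Lambda^2$. Then (14) is at least $cM\delta/\Lambda^4$, as required in (b).
- For $\mathcal C$, both terms of the minimum in (14) have order $\sqrt\delta/\Lambda$. Then (14) is at least $cM\delta^{3/2}/\Lambda$, as required in (c).

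With these choices and $L\ge C/\Delta$, the row bound of Lemma 2 is at most $(\epsilon+\Delta)n$.

If $ne^{-T}\ge1$, the matrix with no rows satisfies the theorem. Otherwise $T\ge1$, $M\ge1/\delta$ and $L\le e^T\le e^M$, so the results above apply. Conditioning on the event of Lemma 2 multiplies the average error probability by at most $4$. Hence some matrix in that event has

$$P_{\rm PD}(H)\le4C\Lambda^3Le^{-T}\le ne^{-T},$$

because $M\ge1/\delta\ge4C\Lambda^3$. ∎

## V. Performance Comparison

### A. The limit for ML decoding

*Proof of Theorem 2.* Let $\nu=\max\{\nu(H),1\}$ and $d=\lceil\nu/\Delta\rceil$. We first find an interval $I$ of at most $2d$ columns that is met by at most $(\epsilon+2\Delta)|I|$ rows.

If $n\le2d$, take all columns. Otherwise, partition the columns into intervals with lengths in $[d,2d]$, and assign each nonzero row to the interval containing its first one. Some interval $I$ receives at most $(\epsilon+\Delta)|I|$ rows. Every other row meeting $I$ crosses the cut at its left end, and there are at most $\nu\le\Delta|I|$ of these.

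Let $E$ be the event that $I$ contains more than $(\epsilon+2\Delta)|I|$ erasures. On $E$ the erased columns are linearly dependent, so ML decoding fails.

Let $\Pr'$ denote the law on $I$ with erasure probability $\epsilon+2\Delta$. Then $\Pr'(E)\ge c$. This follows from the Berry–Esseen theorem for large $|I|$, and from the all-erased pattern for bounded $|I|$. Cauchy–Schwarz applied to the likelihood ratio gives

$$\Pr(E)\ge{\Pr}'(E)^2\Big(1+\frac{4\Delta^2}{\epsilon(1-\epsilon)}\Big)^{-|I|}\ge c\,e^{-C|I|\Delta^2}.\tag{19}$$

Since $|I|\le4\nu/\Delta$, the theorem follows. ∎

### B. The required constraint length

**Corollary 1.** *Fix $\epsilon$, and let $\Delta$ and $P$ be sufficiently small. Let $\nu^*$ be the least overall constraint length of a matrix with design rate at least $1-\epsilon-\Delta$ and $P_{\rm PD}\le P$. Then*

$$\frac c\Delta\ln\frac1P\ \le\ \nu^*\ \le\ \frac C\Delta\,\ln^5\frac1\Delta\,\ln\frac1{P\Delta}.$$

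*Proof.* The lower bound follows from Theorem 2, since $P_{\rm PD}\ge P_{\rm ML}$. For the upper bound, apply Theorem 1(b) with $L=\lceil C/\Delta\rceil$ and with $M$ a sufficiently large multiple of $\Delta^{-1}\ln^5(1/\Delta)\ln(1/(P\Delta))$. ∎

Taking all columns as $I$ in (19) shows that a linear block code of length $n$ has $P_{\rm ML}\ge ce^{-Cn\Delta^2}$. The table compares the resulting sizes for a fixed small error probability, ignoring logarithms.

| Code and decoder | Quantity | Size | Status |
|---|---|---|---|
| Linear block codes, ML | $n$ | $\Delta^{-2}$ | necessary |
| Ensembles of [4], [6], PD | $M$ | $\Delta_\epsilon^{-2}$ | predicted by (1) |
| Ensemble $\mathcal C$, PD | row span and $\nu$ | $\Delta^{-3/2}$ | sufficient |
| Ensemble $\mathcal B$, PD | $\nu$ | $\Delta^{-1}$ | sufficient |
| Any matrix, ML | $\nu$ | $\Delta^{-1}$ | necessary |

### C. Memory one with punctured nodes

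**Corollary 2.** *Parts (a) and (b) of Theorem 1 also hold with every check confined to two adjacent positions, if each position may contain $CM$ punctured nodes in addition to its $M$ transmitted bits.*

*Proof.* Cut each row at every position boundary that it crosses. At each cut, insert a punctured node of degree two that carries the partial sum, and assign it to the position on the left. This adds at most $\nu(H)$ nodes per position and $O(n)$ edges. It adds as many checks as punctured nodes, so the design rate is unchanged.

Suppose an original check has exactly one unknown bit. PD recovers the partial sums from both ends of the new chain of checks, and then recovers that bit. Thus every PD step on $H$ can be reproduced. ∎

## VI. Conclusion & Outlook

On the BEC, the gain from code structure is not limited to the constant $\alpha$ in (1). With degrees and coupling tuned to the gap, the best peeling exponent per unit of overall constraint length has order $\Delta$ for large constraint lengths, as it does under ML decoding. Up to logarithms, this remains true down to the smallest constraint length at which any decoder can be reliable. Decoding takes $O(\ln^2(1/\Delta))$ operations per bit.

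The constants have not been optimized, the codes are time-varying, and some nodes have degrees far above the average. We claim no reduction in decoding latency.

Two questions remain open. The first is whether the logarithmic loss in Theorem 1(b) can be removed for $M\ll\Delta^{-2}$. The second concerns unpunctured codes of coupling memory one, for which our results place the best power of $\Delta$ between $1$ and $3/2$.
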